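# Lazy Defenders Can Suffer Many Times the Optimal Damage Against Diligent Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum security games, a *lazy* defender, who plans for a perfectly informed attacker, is known to be additively close to optimal against an attacker who best responds to $k$ observed deployments, once $k$ is large. We ask how many *times* the optimal damage such a defender can suffer, when damage is nonnegative and at most $N$ targets can be covered at once. The worst-case factor is $(1+o(1))\left(\frac{k+1}{2k}\right)^2N$ as $N$ grows, so no amount of surveillance brings it much below $N/4$. We then ask how much can be saved without knowing $k$. If coverage can be freely withdrawn from targets, a simple modification of the lazy strategy is within a factor $O(N^{2/3})$ of optimal for all $k\ge 200N\ln N$ simultaneously, and this is tight. Without either assumption, there are games in which every fixed strategy loses a factor $\Omega(N/\ln N)$ for some $k$.

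## Introduction

Stackelberg security games underlie a number of deployed systems for scheduling guards and patrols (Tambe 2012). A defender commits to a randomized assignment of resources to targets, and an attacker responds by choosing the target that is best for him.

A real attacker learns the defender's strategy by watching it, and can watch only so long. Blum, Haghtalab, and Procaccia (2014) argue that in zero-sum games the defender may often ignore this fact. Suppose that utilities lie in $[-1,1]$, that there are $m$ resources covering at most $d$ targets each, and that the attacker makes $k$ observations. They prove that the lazy (minimax) strategy is within $O(\sqrt{\ln(mdk)/k})$ of the best strategy for that $k$.

The unit in this guarantee is the largest payoff in the game. When some targets are very valuable, the defender's entire expected loss can be far smaller than the error term, and we would rather have a ratio. Blum et al. set ratios aside because expected utilities can have either sign, and they give an example in which the ratio is infinite. But when payoffs measure *damage*, they have only one sign, and zero has a fixed meaning. We show that in such games the ratio is finite, and we determine its worst-case asymptotics.

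### Results and Implications

Let $N=md$. Three defenders face an attacker who best responds to the empirical distribution of $k$ observations:

1. The *lazy* defender plays a minimax strategy.
2. The *informed* defender is told $k$ and optimizes for it.
3. The *oblivious* defender may play any strategy, but must choose it without knowing $k$.

We measure the first and third against the second.

**Theorems 1 and 3 (informal).** *In zero-sum security games with nonnegative damage, the worst-case ratio between the lazy and the informed defender's expected damage is $(1+o(1))\left(\frac{k+1}{2k}\right)^2N$ as $N\to\infty$, uniformly in $k$.*

The informed defender gains by baiting. She guards $N$ valuable targets almost perfectly, leaving just enough lapses that the attacker is likely to witness one. He then greatly overestimates how often that target is unguarded, and attacks it. This requires targets whose values grow with $k$, and Theorem 7 quantifies the dependence.

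The bait is tuned to $k$, which a defender will rarely know. Part of its benefit survives nonetheless.

**Theorems 2 and 4 (informal).** *If, in addition, every subset of a coverable set of targets is coverable, then an oblivious defender can achieve ratio $O(N^{2/3})$ for all $k\ge 200N\ln N$ at once. This is optimal in the worst case, however large $k$ is promised to be.*

The oblivious strategy only post-processes deployments drawn from the lazy one. Its expected damage is at most $8/7$ times the minimax value, whichever target is attacked. Table 1 collects these bounds and shows what happens when either assumption is removed.

| Defender | Schedules | Observations | Worst-case ratio |
|---|---|---|---|
| Lazy | subset-closed or arbitrary | any given $k$ | $(1+o(1))\left(\frac{k+1}{2k}\right)^2N$ |
| Oblivious | subset-closed | all $k\ge 200N\ln N$ | $\Theta(N^{2/3})$ |
| Oblivious | subset-closed | all $k\ge N/\ln N$ | $\Omega\left(\frac{N\ln\ln N}{\ln N}\right)$, at most $N+1$ |
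| Oblivious | arbitrary | all $k\ge k_0$, for any $k_0$ | $\Omega\left(\frac{N}{\ln N}\right)$, at most $N+1$ |

Table 1: Expected damage relative to the informed defender.

### Related Work

The closest work is that of Blum et al. (2014). We use their model and their observation that the attacker's empirical belief is itself a feasible defender strategy. Their lower bounds, including the example with an infinite ratio, already lure the attacker to a target that he has happened to see unguarded. Their guarantees are additive, and they do not study the best strategy for an unknown $k$.

An et al. (2012) give algorithms for a defender who knows the number of observations. An et al. (2013) derive that number from a model of surveillance costs. For general-sum games, Muthukumar and Sahai (2019) construct commitments that are tuned to the number of observations, and Karabag et al. (2023) bound the leader's loss from being imperfectly inferred. The guarantees in these last two papers are also additive.

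Several of our themes appear in other models. De Nittis and Gatti (2018) apply competitive analysis to a patroller who does not know how many resources the attacker has. Ahmadi et al. (2026) study the deception of count-based learners in repeated games, whereas our defender draws every deployment from one fixed distribution. The error that our baits exploit is an instance of the optimizer's curse (Smith and Winkler 2006).

## Preliminaries

There are $n$ targets and $m$ resources. Each resource can be assigned one of its permitted *schedules*, which are sets of at most $d$ targets. We identify a pure strategy with the set of targets it covers, which has size at most $N=md$. A *strategy* is a distribution over pure strategies.

In a *damage game*, an attack on target $t$ causes damage $v_t$ (its *value*) if $t$ is uncovered, and $c_t$ if it is covered, where $v_t\ge c_t\ge 0$. The attacker maximizes damage and the defender minimizes it. We write $\Delta_t=v_t-c_t$ and order the targets so that $v_1\ge\dots\ge v_n$. Two subclasses will be important:

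- A game is *subset-closed* if every subset of a pure strategy is a pure strategy. This follows from the "subsets of schedules are schedules" property of Korzhyk et al. (2011).
- A game is *simple* if every set of at most $N$ targets is a pure strategy, and $c_t=0$ for all $t$. Simple games are subset-closed, and they exist for every $m$ and $d$.

Given a strategy $S$, the *exposure* $r_t$ is the probability that $t$ is uncovered, so $\sum_t(1-r_t)\le N$. The attacker observes $k$ independent draws from $S$. A draw in which $t$ is uncovered is a *sighting* of $t$, and $X_t$ denotes the number of sightings. The *damage* and *perceived damage* of $t$ are
$$\ell_t=c_t+\Delta_tr_t,\qquad \hat\ell_t=c_t+\Delta_tX_t/k .$$
The attacked target $b$ maximizes $\hat\ell_t$. As in Blum et al., ties go to the lowest index.

Let $L_k(S)=\mathbb E[\ell_b]$ and $\mathrm{OPT}_k=\min_SL_k(S)$. Let $V=\min_S\max_t\ell_t$, which we assume to be positive. A *lazy* strategy $S^*_\infty$ is any strategy attaining $V$, so $L_k(S^*_\infty)\le V$. Ratios of these quantities do not change when all payoffs are scaled.

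We will often use the following union bound over sets of $j$ observations:
$$\Pr(X_t\ge j)\le (kr_t)^j/j!. \tag{1}$$
Throughout, $\kappa=2k/(k+1)\in[1,2)$.

## Main Results

We first bound the ratios of the lazy defender (Theorem 1) and of an oblivious defender (Theorem 2). We then show that both bounds are tight already in simple games (Theorems 3 and 4).

### Upper Bounds

**Theorem 1.** *For any damage game and any $k$,*
$$\frac{L_k(S^*_\infty)}{\mathrm{OPT}_k}\le\frac{V}{\mathrm{OPT}_k}\le\min\left\{N+1,\ \left(\frac{k+1}{2k}\right)^2N+O(N^{3/4})\right\},$$
*where the implied constant is absolute.*

The proof relies on the next lemma. It says that a target with low damage is unlikely to be attacked unless a single sighting makes it attractive.

**Lemma 1.** *Let $V=1$, and fix $S$, $k$, and $\delta\in(0,1)$. Define $Q=\{t: v_t\ge1,\ \ell_t\le\delta\}$ and $Q_1=\{t\in Q: c_t+\Delta_t/k\ge1\}$. Then:*

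*(a) $v_b\ge\hat\ell_b\ge1$.*

*(b) $r_t\le\ell_t$ whenever $v_t\ge 1$, and $|Q|\le N/(1-\delta)$.*

*(c) Each $t\in Q_1$ has $kr_t\le\ell_t$, and is attacked only if it is sighted.*

*(d) Each $t\in Q\setminus Q_1$ is attacked with probability at most $2\ell_t^2$.*

*Proof.* The empirical distribution is a strategy, so $\max_t\hat\ell_t\ge V$. This gives (a). For (b), we have $\ell_t\ge v_tr_t\ge r_t$. Hence every target in $Q$ is covered with probability at least $1-\delta$.

Let $t\in Q$, and let $j$ be the least integer with $c_t+\Delta_tj/k\ge1$. Since $c_t<1\le v_t$, we have $1\le j\le k$. By (a), $t$ is attacked only if $X_t\ge j$. Moreover,
$$kr_t=\frac{k(\ell_t-c_t)}{\Delta_t}\le j\,\frac{\ell_t-c_t}{1-c_t}\le j\ell_t .$$
The case $j=1$ is (c). If $j\ge2$, Markov's inequality applied to $X_t(X_t-1)$ gives $\Pr(X_t\ge j)\le (j\ell_t)^2/(j(j-1))\le2\ell_t^2$. □

*Proof of Theorem 1.* Scale so that $V=1$, fix $S$, and let $\pi_t=\Pr(b=t)$.

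For the first bound, consider only targets with $\pi_t>0$, and put $y_t=\min\{1,\ell_t\}$. Since $\mathbb E[\hat\ell_t]=\ell_t$, Lemma 1(a) and Markov's inequality give $\pi_t\le y_t$. Lemma 1(b) gives $r_t\le y_t$. Therefore
$$\sum_t\frac{\pi_t}{y_t}=1+\sum_t\frac{\pi_t}{y_t}(1-y_t)\le1+\sum_t(1-r_t)\le N+1 .$$
By the Cauchy–Schwarz inequality, $L_k(S)\ge\sum_t\pi_ty_t\ge1/(N+1)$.

For the second bound we may assume that $N$ is large. Apply Lemma 1 with $\delta=N^{-3/4}$. Let $x_1\le\dots\le x_M$ be the damages of the targets in $Q_1$, and define
$$\Lambda_i=x_1+\dots+x_i,\qquad f(s)=\max\{0,1-s/k\},\qquad F_i=f(\Lambda_i)^k,\qquad G_i=f(\Lambda_i)^{(k+1)/2},$$
with $\Lambda_0=0$. Let $x\in[0,\delta)$, and suppose that exactly $i$ targets of $Q_1$ have damage at most $x$. By Lemma 1(c), their exposures sum to at most $\Lambda_i/k$. So with probability at least $F_i$, none of them is sighted. Together with Lemma 1(d), this gives
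$$\Pr(\ell_b>x)\ge F_i-2|Q|x^2 .$$
Integrating over $x\in[0,\delta)$,
$$L_k(S)\ge\sum_{i=1}^Mx_i(F_{i-1}-F_i)+\delta F_M-|Q|\delta^3 .$$

The set $J=[\Lambda_{i-1},\Lambda_i]\cap[0,k]$ has length at most $x_i$. By Cauchy–Schwarz,
$$x_i(F_{i-1}-F_i)=x_i\int_Jf^{k-1}\ge\left(\int_Jf^{(k-1)/2}\right)^2=\kappa^2(G_{i-1}-G_i)^2 .$$
Also $F_M\ge G_M^2$, and $\sum_i(G_{i-1}-G_i)+G_M=1$. Another application of Cauchy–Schwarz yields
$$L_k(S)\ge\frac1{M/\kappa^2+1/\delta}-|Q|\delta^3\ge\frac{\kappa^2}{N}-O(N^{-5/4}),$$
where the last step uses $M\le|Q|\le N/(1-\delta)$. Taking reciprocals completes the proof. □

We now turn to the oblivious defender.

**Theorem 2.** *Every subset-closed damage game with $N\ge2$ has a strategy $S^\circ$ under which every target has damage at most $\frac87V$, and such that for all $k\ge200N\ln N$,*
$$L_k(S^\circ)\le O(N^{2/3})\cdot\mathrm{OPT}_k .$$

Scale so that $V=1$, and let $\theta=N^{-1/3}/2$. Call a target *heavy* if $\Delta_t\ge8N$, and call it a *bait* if it is heavy and $c_t\le\theta$. The strategy $S^\circ$ generates a deployment in two steps:

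1. Draw from $S^*_\infty$ repeatedly, until the draw covers every heavy target.
2. Uncover each bait $t$ independently with probability $\theta/\Delta_t$.

The next lemma shows that the other targets rarely look very attractive.

**Lemma 2.** *$S^\circ$ is well defined. Under it, baits have damage at most $2\theta$, and all targets have damage at most $8/7$. If $k\ge200N\ln N$, then with probability at least $1-3/N$, every target that is not a bait has $\hat\ell_t<7/4$.*

*Proof.* Under $S^*_\infty$, a heavy target has exposure at most $1/(8N)$. Since $(N+1)(1-\frac1{8N})>N$, there are at most $N$ heavy targets. A draw in Step 1 therefore succeeds with probability at least $7/8$, and this step multiplies each exposure by at most $8/7$. Step 2 is feasible because the game is subset-closed. It gives a bait damage $c_t+\theta\le2\theta\le1$.

A heavy target that is not a bait always has $\hat\ell_t=c_t\le1$. Of the targets that are not heavy, only those with $v_t\ge7/4$ matter. Each of these is covered with probability at least $3/7$ under $S^*_\infty$, so there are at most $7N/3$ of them.

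For such a target, $\hat\ell_t-\ell_t$ is an average of $k$ independent centered variables, each bounded by $\Delta_t<8N$ and with variance at most $\Delta_t^2r_t\le8\Delta_t/7$. Bernstein's inequality gives
$$\Pr\left(\hat\ell_t-\ell_t\ge\tfrac12\right)\le\exp\left(-\frac{k/4}{16\Delta_t/7+\Delta_t/3}\right)\le e^{-k/(88N)}\le N^{-2}.$$
Since $8/7+1/2<7/4$, a union bound finishes the proof. □

*Proof of Theorem 2.* Fix $k\ge200N\ln N$. Let $B$ be the set of baits with $\Delta_t\ge7k/8$, and let
$$H=\sum_{t\in B}k/\Delta_t\le8N/7 .$$
We bound both $L_k(S^\circ)$ and $\mathrm{OPT}_k$ in terms of $H$.

Take $t\in B$ and write $x=k/\Delta_t\le8/7$. Under $S^\circ$ we have $kr_t=\theta x\le1$. If $x\le4/7$, one sighting makes $\hat\ell_t\ge7/4$, and this has probability at least $1-e^{-\theta x}\ge\theta x/2$. If $x>4/7$, two sightings suffice. Splitting the observations into two blocks of size at least $k/3$ shows that two sightings have probability at least $(\theta x/6)^2$.

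In both cases $\Pr(\hat\ell_t\ge7/4)\ge\theta^2x/63$, and these events are independent across baits. If one of them occurs, and so does the event of Lemma 2, then a bait is attacked. Hence
$$L_k(S^\circ)\le2\theta+\frac87\left(\frac3N+e^{-\theta^2H/63}\right). \tag{2}$$

Now let $S$ be any strategy, with attack probabilities $\pi_t$. Apply Lemma 1 with $\delta=1/(8\sqrt N)$. The set $Q\setminus Q_1$ is attacked with probability at most $4N\delta^2=1/16$. Each $t\in Q_1$ has $c_t\le\delta\le\theta$ and $\Delta_t\ge(1-c_t)k\ge7k/8\ge8N$, so $Q_1\subseteq B$. Such a target also satisfies $\pi_t\le kr_t\le k\ell_t/\Delta_t$.

If $\sum_{t\in Q_1}\pi_t\ge7/16$, then by Cauchy–Schwarz,
$$L_k(S)\ge\sum_{t\in Q_1}\frac{\pi_t^2\Delta_t}{k}\ge\frac{(7/16)^2}{H}\ge\frac1{6H}.$$
Otherwise $\ell_b>\delta$ with probability at least $1/2$, and $L_k(S)\ge\delta/2$. Thus
$$1/\mathrm{OPT}_k\le6H+16\sqrt N. \tag{3}$$
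Multiply (2) by (3), and use $H\le 8N/7$ and $He^{-\theta^2H/63}\le63/\theta^2$. The ratio is $O(N\theta+\theta^{-2}+\sqrt N)=O(N^{2/3})$. □

### Lower Bounds

The leading constant in Theorem 1 is correct for every $k$.

**Theorem 3.** *For any $m$, $d$, and $k$, there is a simple game in which every lazy strategy satisfies*
$$\frac{L_k(S^*_\infty)}{\mathrm{OPT}_k}\ge(1-o(1))\left(\frac{k+1}{2k}\right)^2N,$$
*where $o(1)$ tends to zero as $N\to\infty$, uniformly in $k$.*

To attain this constant, we expose the baits at graded rates. They are chosen to make the Cauchy–Schwarz steps in the proof of Theorem 1 nearly tight.

**Lemma 3.** *For all large $a$ and all $k$, there are $\rho_1,\dots,\rho_a\ge0$ with $\sum_i\rho_i\le\min\{1,(3\ln a)/k\}$ and the following property. Suppose that each of $k$ independent observations sights at most one of $a$ targets, the $i$th with probability $\rho_i$. Let $I$ be the most sighted target, with ties going to the lowest index, and set $\rho_I=0$ if there is no sighting. Then*
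$$\Pr(\text{no sighting})\le a^{-2}\quad\text{and}\quad\mathbb E[k\rho_I]\le\frac{\kappa^2+o(1)}a\le\frac5a,$$
*where $o(1)$ tends to zero as $a\to\infty$, uniformly in $k$.*

*Proof.* Let $\alpha=2/(k+1)$, so that $\kappa=k\alpha=2-\alpha$. Let $h=\lceil a^{3/4}\rceil$ and $g_i=1-i/a$. Define
$$\rho_i=\begin{cases}g_{i-1}^\alpha-g_i^\alpha,& i\le a-h,\\[2pt] \frac1h\min\{(h/a)^\alpha,\ (2\ln a)/k\},& i>a-h.\end{cases}$$
The first group has total mass $1-(h/a)^\alpha\le\alpha\ln(a/h)\le(\ln a)/k$, which gives the bound on the sum. The sum is either $1$ or at least $(2\ln a)/k$, so the probability of no sighting is at most $a^{-2}$.

For $i\le a-h$, concavity gives $k\rho_i\le\kappa g_i^{\alpha-1}/a\le2/h$. Thus $k\rho_i\le(2\ln a)/h$ for all $i$. By (1), targets that are sighted at least twice contribute at most $a((2\ln a)/h)^3=o(1/a)$ to $\mathbb E[k\rho_I]$.

If no target is sighted twice, then $I$ is the sighted target of lowest index. A given $i\le a-h$ is the lowest sighted index with probability $g_{i-1}^\kappa-g_i^\kappa\le\kappa g_{i-1}^{1-\alpha}/a$. Its contribution is therefore at most
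$$\frac{\kappa^2}{a^2}\left(\frac{g_{i-1}}{g_i}\right)^{1-\alpha}\le\frac{\kappa^2}{a^2}\left(1+\frac1h\right).$$
These contributions sum to at most $(\kappa^2+o(1))/a$.

Finally, the lowest sighted index exceeds $a-h$ with probability at most $(h/a)^\kappa$. If $k=1$, this contributes at most $h/a^2$. If $k\ge2$, it contributes at most $(h/a)^{4/3}(2\ln a)/h$. Both are $o(1/a)$. □

To *bait with* a set of equally valuable targets will mean to keep them covered, except for the lapses prescribed by Lemma 3.

*Proof of Theorem 3.* Take $N$ targets of value $k$, followed by $N^2$ targets of value $1$. Every strategy satisfies $\sum_t\ell_t/v_t=\sum_tr_t\ge N^2$, while $\sum_t1/v_t=N^2+N/k$. Hence
$$\max_t\ell_t\ge\frac{N^2}{N^2+N/k},$$
with equality only if all damages are equal. Equality is attainable, because in a simple game every coverage vector in $[0,1]^n$ with sum at most $N$ is implementable. So every lazy strategy has $L_k(S^*_\infty)=V\ge N/(N+1)$.

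The informed defender baits with the first $N$ targets and never covers the others. A sighted bait has perceived damage at least $1$, so $I$ is attacked whenever some bait is sighted. By Lemma 3, $\mathrm{OPT}_k\le(\kappa^2+o(1))/N+N^{-2}$. □

This is consistent with the additive bound of Blum et al. Once the payoffs are scaled into $[0,1]$, the whole minimax damage of this game is less than $1/k$.

Next we show that the exponent in Theorem 2 cannot be improved.

**Theorem 4.** *For any $m$ and $d$ with $N$ sufficiently large, and any $k_0$, there are a simple game and three sample sizes, all at least $k_0$, such that every strategy $S$ has $L_k(S)/\mathrm{OPT}_k=\Omega(N^{2/3})$ at one of them.*

The construction starts from a gadget that we will use again later. There are $N+1$ targets, all with $c_t=0$, so every observation sights at least one target. Fix integers $a<N\le k_1$, with $a$ large. The *base* consists of a set $A$ of $a$ targets of value $2k_1$ and one target $z$ with $1/v_z=1-a/(2k_1)$. Thus
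$$1<v_z<2\qquad\text{and}\qquad\sum_{t\in A\cup\{z\}}1/v_t=1 .$$
The other $N-a$ targets are *large*. Their values are proportional to an integer $K$, which we send to infinity with everything else fixed. We write $o_K(1)$ for terms that vanish in this limit, uniformly over strategies. We require that every set of at most $N$ targets containing all the large targets be a pure strategy.

Let $\eta=1/(16k_1)$ and $\beta=1+2\eta$. A sample is *accurate* if $|\hat\ell_t-\ell_t|\le\eta$ for all base targets. By Chebyshev's inequality, a sample of size at least $K$ is accurate with probability $1-o_K(1)$.

The defender plays *neutrally* on the base if she uncovers exactly one base target, choosing $t$ with probability $1/v_t$. Each base target then has damage $1$, and has perceived damage below $\beta$ in an accurate sample. The next lemma shows that a defender who does well against $k_1$ observations loses this last property.

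**Lemma 4.** *In any such game, $\mathrm{OPT}_{k_1}=O(1/a)$. Moreover, let $K$ be sufficiently large, and let $L_{k_1}(S)\le1/8$. Consider an accurate sample from $S$, of size $k\ge K$, in which the large targets have at most $\sqrt K$ sightings in total. Then some base target has $\hat\ell_t>\beta$.*

*Proof.* Against $k_1$ observations, cover the large targets, leave $z$ uncovered, and bait with $A$. A sighted bait has perceived damage at least $2>v_z$. The expected damage is at most $10/a+2/a^2$.

For the second claim, note that the attacked target is always one that was sighted. A large target with damage at most $1/2$ is sighted in $k_1$ observations with probability $o_K(1)$. If every base target had damage above $1/2$, we would therefore have $L_{k_1}(S)\ge1/2-o_K(1)$. So some base target $s$ has $\ell_s\le1/2$, and in an accurate sample $\hat\ell_s\le\beta-1/2$.

If all base targets had $\hat\ell_t\le\beta$, then
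$$1-\frac1{\sqrt K}\le\sum_{t\in A\cup\{z\}}\frac{X_t}k=\sum_{t\in A\cup\{z\}}\frac{\hat\ell_t}{v_t}\le\beta-\frac1{2v_s}\le1-\frac1{8k_1}.$$
This is false for large $K$. □

| Targets | Number | Value | Used as bait against |
|---|---|---|---|
| $C$ | $a$ | $2\beta K$ | $2K$ observations |
| $B$ | $N-2a$ | $\beta K$ | $K$ observations |
| $A$ | $a$ | $2k_1$ | $k_1$ observations |
| $z$ | $1$ | $v_z$ | not used |

Table 2: The game in Theorem 4.

*Proof of Theorem 4.* Let $a=\lfloor N^{2/3}\rfloor$ and $k_1=\max\{k_0,N\}$, and take the simple game in Table 2.

Against $K$ observations, the informed defender plays neutrally on the base, covers $C$, and baits with $B$. A sighted bait has perceived damage at least $\beta$, so
$$\mathrm{OPT}_K\le5\beta/|B|+|B|^{-2}+o_K(1)=O(1/N).$$
Exchanging the roles of $B$ and $C$ gives $\mathrm{OPT}_{2K}=O(N^{-2/3})$. Lemma 4 gives $\mathrm{OPT}_{k_1}=O(N^{-2/3})$. We may therefore assume that $L_{k_1}(S)\le1/8$ and $L_{2K}(S)\le1/8$, and it remains to prove $L_K(S)=\Omega(N^{-1/3})$.

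Say that a target *raises an alarm* if it is in $B$ and has at least three sightings, or is in $C$ and has at least two. Consider an accurate sample of size $2K$ with no alarm. The large targets have perceived damage at most $\beta$, and at most $2N\le\sqrt K$ sightings in total. By Lemma 4, the attacker chooses a base target with $\hat\ell_b>\beta$, and so $\ell_b>1$. Since $L_{2K}(S)\le1/8$, an alarm must have probability at least $3/4$ when $K$ is large.

An alarm is witnessed by at most three observations. A uniformly random half of the sample retains them with probability at least $1/8-o_K(1)\ge1/9$. That half is distributed as a sample of size $K$. Hence a sample of size $K$ contains an alarm with probability at least $1/12$.

When it does, $\hat\ell_b\ge3\beta$. If $b$ is a base target and the sample is accurate, then $\ell_b>1$. If $b$ is large, then $b$ itself raises an alarm. Let $\gamma=N^{-1/3}/4$. A large target with $\ell_t\le\gamma$ has $Kr_t\le\gamma$. By (1), the probability that some such target raises an alarm is at most
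$$\frac{N\gamma^3}6+\frac{a\gamma^2}2\le\frac1{384}+\frac1{32}<\frac1{24}.$$
It follows that $L_K(S)\ge\gamma\,(1/24-o_K(1))=\Omega(N^{-1/3})$. □

## Possible and Impossible Extensions

Theorem 2 assumes a diligent attacker and subset-closed schedules. We show that without either assumption, no oblivious defender improves on the lazy defender's worst-case ratio by more than a logarithmic factor. We then show that the lazy defender does much better when the stakes are bounded.

### Hasty vs. Diligent Attackers

The threshold $200N\ln N$ in Theorem 2 is correct up to logarithmic factors.

**Theorem 5.** *For any $m$ and $d$ with $N$ sufficiently large, there are a simple game and two sample sizes, both at least $N/\ln N$, such that every strategy $S$ has $L_k(S)/\mathrm{OPT}_k=\Omega(N\ln\ln N/\ln N)$ at one of them.*

*Proof.* Let $j$ be the least integer with $j!\ge4N$. Set $u=8j=\Theta(\ln N/\ln\ln N)$, $k_1=\lfloor N/(2u)\rfloor$, and $a=uk_1$. For large $N$ we have $k_1\ge N/\ln N$. The game has $N+1$ targets: a set $B$ of $N-a$ targets of value $2K$, a set $A$ of $a$ targets of value $a$, and a target $z$ of value $u$. As before, $K\to\infty$.

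Against $k_1$ observations, cover $B$, leave $z$ uncovered, and bait with $A$. A sighted bait has perceived damage at least $u$ and precedes $z$, so $\mathrm{OPT}_{k_1}=O(u/N)$.

Against $K$ observations, cover $z$, uncover a uniformly random member of $A$, and bait with $B$. Members of $A$ have damage $1$, and their perceived damages are below $2$ with probability $1-o_K(1)$. So $\mathrm{OPT}_K=O(1/N)$.

It now suffices to show that $L_K(S)$ or $L_{k_1}(S)$ is $\Omega(1)$. Let $q$ be the probability that $S$ leaves some target of $B\cup\{z\}$ uncovered.

*Case 1: $q\ge1/2$.* Take $K$ observations. With probability $1-o_K(1)$, at least $0.4K$ of them sight a target of $B\cup\{z\}$, and $|\hat\ell_t-\ell_t|\le1$ on $A\cup\{z\}$. Then either $X_z\ge K/4$, or some member of $B$ has at least $0.15K/N\ge j$ sightings. Either way $\hat\ell_b\ge2j$.

If $b\notin B$, this implies $\ell_b\ge1$. If $b\in B$, it implies $X_b\ge j$. By (1), the probability that some member of $B$ with damage at most $1$ has $j$ or more sightings is at most $N/j!\le1/4$. Hence $L_K(S)\ge3/4-o_K(1)$.

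*Case 2: $q<1/2$.* Each observation now sights a member of $A$ with probability more than $1/2$. Label such an observation by the first member of $A$ that it sights. Let $\lambda=1/(4u)$, and let $i$ be the largest integer with $a\lambda^i/i!\ge2$. By maximality, $(4u(i+1))^{i+1}>a/2$, so $i=\Omega(\ln N/\ln\ln N)$.

First take a Poisson number of observations, with mean $k_1/2$. The $a$ label counts are then independent Poisson variables whose means sum to at least $k_1/4=a\lambda$. The function $\phi(x)=\Pr(\mathrm{Poisson}(x)<i)$ is the tail of a Gamma distribution of shape $i\ge1$, so it is decreasing and log-concave. Thus all label counts are below $i$ with probability at most
$$\phi(\lambda)^a\le\exp\left(-ae^{-\lambda}\lambda^i/i!\right)\le\exp(-2e^{-\lambda})\le\tfrac14 .$$
The Poisson number exceeds $k_1$ with probability $o(1)$ as $N\to\infty$. So in $k_1$ observations, some member of $A$ has at least $i$ sightings with probability at least $3/4-o(1)$. In that event $\hat\ell_b\ge iu>v_z$. Hence $b$ is either a member of $A$ with at least $i$ sightings, or a sighted member of $B$.

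Members of $B$ with damage at most $1/8$ are sighted with probability $o_K(1)$. A member of $A$ with damage at most $1/8$ has $k_1r_t\le\lambda/2$. By (1) and the maximality of $i$, some such member has $i$ or more sightings with probability at most
$$2^{-i}a\lambda^i/i!\le8u(i+1)2^{-i}=o(1).$$
Hence $L_{k_1}(S)\ge\frac18\left(\frac34-o(1)-o_K(1)\right)$. □

### Rigid vs. Subset-Closed Schedules

The strategy $S^\circ$ creates many lapses, so that some bait is likely to be sighted twice. A rigid schedule can make this costly, by tying every lapse to the exposure of one common target.

**Theorem 6.** *For $m=1$, any sufficiently large $d=N$, and any $k_0$, there are a damage game and two sample sizes, both at least $k_0$, such that every strategy $S$ has $L_k(S)/\mathrm{OPT}_k=\Omega(N/\ln N)$ at one of them.*

*Proof.* Use the gadget of Lemma 4 with $a=\lfloor N/2\rfloor$ and $k_1=\max\{k_0,N\}$. The large targets are a set $B$ of $N-a-1$ targets of value $\beta K$, and a target $w$ of value $K/(18\ln N)$. A set of at most $N$ targets is a schedule if it omits no large target, or if the large targets it omits are exactly $w$ and one member of $B$. Consequently,
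$$\sum_{t\in B}r_t=r_w\qquad\text{and}\qquad\sum_{t\in B}X_t=X_w .$$

Lemma 4 gives $\mathrm{OPT}_{k_1}=O(1/N)$. Against $K$ observations, play neutrally on the base and bait with $B$. Then $\mathbb E[X_w]\le3\ln N$ and $\ell_w\le1/6$. The Chernoff bound $\Pr(X_w\ge R)\le2^{-R}$, valid for $R\ge6\,\mathbb E[X_w]$, gives $\Pr(\hat\ell_w\ge1)\le1/N$. As in Theorem 4, $\mathrm{OPT}_K=O(1/N)$.

Now suppose that $L_{k_1}(S)\le1/8$, and take $K$ observations. Put $\Lambda=Kr_w$ and $i=\max\{2,\lceil\Lambda/(72\ln N)\rceil\}$.

In an accurate sample, $\hat\ell_b>\beta$. Otherwise $\hat\ell_w\le\beta$, so the large targets have $2X_w\le36\beta\ln N\le\sqrt K$ sightings in total, and Lemma 4 is contradicted. In particular, $b\in B$ implies $X_b\ge2$.

If $i>2$, then $\Lambda>144\ln N$, and by Chebyshev's inequality $X_w\ge\Lambda/2$ except with probability $4/\Lambda$. In that case $b\in B$ implies $\beta X_b\ge\hat\ell_w\ge\Lambda/(36\ln N)$, and so $X_b\ge i$. Thus, whatever the value of $i$, with probability at least $0.9$ the sample is accurate, $\hat\ell_b>\beta$, and $b\in B$ implies $X_b\ge i$.

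On this event, an attacked base target has damage above $1$. Let $\gamma=1/(288\ln N)$. If $\ell_w\le\gamma$, then Markov's inequality gives $\Pr(\hat\ell_w>\beta)\le\gamma$. By (1), some member of $B$ with damage at most $\gamma$ has $i$ or more sightings with probability at most
$$\frac{\Lambda\gamma^{i-1}}{i!}\le\frac{72\,i\,\gamma\ln N}{i!}\le\frac14 .$$
Therefore $L_K(S)\ge\gamma(0.9-\gamma-1/4)=\Omega(1/\ln N)$. □

### Bounded vs. Unbounded Stakes

In Theorem 3, the most valuable target is worth about $kV$. When covered attacks are harmless and values are smaller, the exponent of $N$ falls through the sequence $1,\frac12,\frac13,\dots$

**Theorem 7.** *Consider a damage game with $c_t=0$ for all $t$, and let $j=\lceil kV/v_1\rceil$. Then $L_k(S^*_\infty)/\mathrm{OPT}_k\le8eN^{1/j}$. Conversely, for all $N\ge3$ and $1\le j\le k$, there is a simple game with this value of $j$ in which every lazy strategy has ratio at least $\frac18(N/\ln N)^{1/j}$.*

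*Proof.* Let $V=1$, fix $S$, and apply Lemma 1 with $\delta=(4N)^{-1/j}/e$. A target $t\in Q$ is attacked only if it has at least $j_t=\lceil k/v_t\rceil\ge j$ sightings. Since $kr_t\le j_t\delta$, inequality (1) bounds this probability by $(e\delta)^{j_t}\le1/(4N)$. As $|Q|\le2N$, we obtain $L_k(S)\ge\delta/2$, which gives the upper bound.

For the converse, take $N$ targets of value $k/j$, followed by many targets of value $1$. As in Theorem 3, every lazy strategy equalizes all damages. With enough targets of value $1$, we have $\max\{1/2,1-1/j\}<V<1$, so $\lceil kV/v_1\rceil=j$.

Let $\gamma=((\ln N)/N)^{1/j}$. The claim is trivial if $\gamma>1/3$. Otherwise, never cover the remaining targets, and uncover each of the first $N$ independently with probability $3\gamma j/k$. A block of $\lfloor k/j\rfloor$ observations sights a given one of them with probability at least $1-e^{-3\gamma/2}\ge\gamma$. Using $j$ disjoint blocks, we see that some one of them has at least $j$ sightings, except with probability $(1-\gamma^j)^N\le1/N\le\gamma$. When this happens, the attacker chooses one of the first $N$ targets, whose damage is $3\gamma$. Hence $\mathrm{OPT}_k\le4\gamma$. □

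## Discussion

Whether limited surveillance can be ignored depends on the stakes as well as on the attacker's diligence. When covered attacks are harmless, Theorem 7 shows that laziness costs only a constant factor once $k\ge(v_1/V)\ln N$. When $k$ is about $v_1/V$, it can cost a factor of about $N/4$, even though the additive gap is negligible. The relevant question is whether the attacker has watched long enough to estimate the rare events that carry the most damage.

Our bounds are worst-case and asymptotic, and we have not optimized the constants in Theorem 2. They also concern an attacker who trusts his empirical frequencies. One who suspects bait can guarantee expected damage $V$ by ignoring his observations and playing his own minimax strategy. It would be interesting to know how much suspicion is needed to defeat baiting. Closing the logarithmic gaps in the last two rows of Table 1 also remains open.
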